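# Sparse Probabilistic Sampling of Graph Signals: Treewidth, Planarity, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive least mean squares (LMS) and recursive least squares (RLS) estimators can learn a graph signal by sampling each node with its own probability, and optimized probability vectors have been observed to be sparse. This paper asks how sparse they can be made. We consider signals spanned by the first $F$ Laplacian eigenvectors of a weighted graph with $N$ nodes. We count the sensors, in excess of the sampling rate, needed to reproduce within $\epsilon$ the matrices that enter the standard LMS and RLS design criteria. Let $K$ be the number of eigenvalues below $1+\delta$ times the cutoff. On graphs of treewidth $t$, $O(\min\{F^2,Kt\log(2/\delta)\log(1/\epsilon)\})$ sensors suffice. For $t\ge2$, small $\delta$, and $\epsilon$ below an inverse polynomial in $t\log(1/\delta)$, we construct graphs with $K=F$ that attain this bound, even when only a near-optimal RLS design is requested. On planar graphs, $KN^{o(1)}$ sensors suffice if $\delta$ is fixed and both $1/\epsilon$ and the ratio of the edge weights are polynomial in $N$. Under the same conditions, a nonplanar graph with $K=F$ and $N=O(F^2)$ can need $\Omega(F^2)$.

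## I. Introduction

Measurements taken over power grids, road systems, and sensor networks are naturally described as signals on graphs [2]. When such a signal is bandlimited, its values at a few nodes determine it everywhere, and choosing those nodes is a central problem of graph signal processing [3], [4].

Di Lorenzo, Banelli, Isufi, Barbarossa, and Leus [1] studied an adaptive form of this problem. At each instant, node $i$ is observed with probability $p_i$, and an LMS or RLS recursion updates the estimate. The probabilities are optimized to balance sampling rate, convergence rate, and mean-square deviation (MSD). The solutions reported in [1, Sec. V] for a power network are very sparse. This matters because every node with $p_i>0$ needs a sensor, however rarely it is read. However, [1] gives no bound on the number of such nodes.

Several general bounds are available. For bandwidth $F$, and ignoring caps on the probabilities, Carathéodory's theorem preserves a design exactly with $O(F^2)$ nodes [5]. Spectral sparsification preserves it to relative error $\epsilon$ with $O(F/\epsilon^2)$ nodes [6]. For general function spaces these orders cannot be improved [7]. If only the A-optimality criterion, which governs RLS, must be preserved, then $O(F/\epsilon)$ nodes suffice [8]. None of these bounds uses the graph, and at accuracy $\epsilon\le1/F$ none improves on $F^2$.

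Other works do use the underlying domain. Graphical designs [9] average eigenvectors exactly, whereas a sampling design depends on their pairwise products. On a fixed smooth manifold, Lu, Sogge, and Steinerberger [10] approximate these products in dimension $O(F^{1+a}\epsilon^{-a})$ for every $a>0$, with a constant depending on $a$ and the manifold. Their proof uses elliptic regularity, which is not available for irregular weighted graphs. Li and Schild [11] use random spanning trees to sparsify a graph relative to a subspace, at a size polynomial in $1/\epsilon$.

This paper relates the number of sensors to the topology of the graph, for low-pass signals and the design criteria of [1]. With $K$ and $\delta$ as in the abstract, the contributions are the following.

1. For treewidth $t$, we bound the number of sensors in excess of the sampling rate by $O(Kt\log(2/\delta)\log(1/\epsilon))$. For $t\ge2$ and sufficiently small $\delta$ and $\epsilon$, we construct weighted graphs showing that every factor is necessary, up to the ceiling $F^2$. In particular, there are graphs of treewidth two on which every optimal RLS design has $\Omega(F^2)$ sensors.
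2. For planar graphs, we prove the bound $KN^{o(1)}$ when $\delta$ is fixed and the inverse accuracy and weight ratio are polynomial in $N$. No assumption is made on degrees, face sizes, or smoothness of the weights. The main tool is a spanning tree whose disjoint paths are nearly orthogonal in the Dirichlet energy.

Section II recalls the model. Section III defines the sparsification problem and gives an algorithm. Sections IV and V treat bounded treewidth and planar graphs, and Section VI concludes.

## II. Background on Probabilistic Sampling

Let $\mathcal G$ be a connected undirected graph on a set $\mathcal V$ of $N$ nodes, with positive edge weights $a_{ij}$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

*Assumption 1 (Low-pass signal):* The signal lies in the range of $U\in\mathbb R^{N\times F}$, whose columns are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_F$, with $F\ge2$. ∎

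Thus $LU=U\Lambda$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_F)$. For $\delta\in(0,1]$, let
$$K_\delta=\#\{j:\lambda_j<(1+\delta)\lambda_F\}.$$
We have $K_\delta=F$ exactly when the relative spectral gap after $\lambda_F$ is at least $\delta$.

The noise covariance is $C_v=\operatorname{diag}(\sigma_1^2,\dots,\sigma_N^2)\succ0$. A *design* is a vector $0\le p\le p^{\max}$, where $p^{\max}\le\mathbf 1$ collects the caps on the probabilities. Its sampling rate is $\mathbf 1^Tp$. Its sensors form the expected sampling set $\overline{\mathcal S}(p)=\{i:p_i>0\}$. Put
$$H(p)=U^T\operatorname{diag}(p)U,\qquad G(p)=H(C_vp),\qquad J(p)=H(C_v^{-1}p).$$
For step-size $\mu$ and forgetting factor $\beta<1$, the LMS convergence rate and the two MSDs in [1, Theorems 1 and 2] are
$$\alpha=1-2\mu\lambda_{\min}(H),\quad \mathrm{MSD}_{\rm LMS}=\frac\mu2\operatorname{Tr}(H^{-1}G),\quad \mathrm{MSD}_{\rm RLS}=\frac{1-\beta}{1+\beta}\operatorname{Tr}J^{-1}.\tag{1}$$
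These formulas rest on small-step and ergodicity approximations. As in the design problems of [1], we take them as the criteria to be optimized. An MSD is infinite if the required inverse does not exist. The RLS design problem is
$$\min_p\ \mathbf 1^Tp\quad\text{subject to}\quad \mathrm{MSD}_{\rm RLS}(p)\le\gamma,\quad 0\le p\le p^{\max}.\tag{2}$$

For $X\subseteq\mathcal V$, we write $U_X$ for the rows of $U$ in $X$, $L_{XX}$ for the principal submatrix, and $\partial X$ for the outside neighbors of $X$. Matrix norms are spectral unless indicated. The $j$-th largest singular value is $\mathrm{sv}_j$, and we use Weyl's inequalities
$$\mathrm{sv}_{i+j+1}(A+B)\le \mathrm{sv}_{i+1}(A)+\mathrm{sv}_{j+1}(B),\qquad \mathrm{sv}_{i+j+1}(AB)\le \mathrm{sv}_{i+1}(A)\,\mathrm{sv}_{j+1}(B).\tag{3}$$
The letter $C$ and all implied constants are absolute. Throughout, $0<\epsilon\le1/2$.

## III. Sparse Replicas of a Sampling Design

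### A. Counting Sensors

A design $q$ is an *$\epsilon$-replica* of $p$ if $\mathbf 1^Tq=\mathbf 1^Tp$ and
$$\|H(q-p)\|\le\epsilon,\qquad \|G(q-p)\|\le\epsilon\sigma_{\max}^2,\qquad \|J(q-p)\|\le\epsilon/\sigma_{\min}^2 .$$
To obtain a relative error $\epsilon'<1$, choose
$$\epsilon=\epsilon'\,\lambda_{\min}(H(p))\,\sigma_{\min}^2/\sigma_{\max}^2.\tag{4}$$
All three matrices are then preserved within factors $1\pm\epsilon'$ in the semidefinite order. Hence $1-\alpha$ and both MSDs change by a factor of at most $(1+\epsilon')/(1-\epsilon')$.

Call node $i$ *fractional* if $0<q_i<p_i^{\max}$. Let $s(\mathcal G,F,\epsilon)$ be the least integer $s$ such that, for all noise variances and caps, every design has an $\epsilon$-replica with at most $s$ fractional nodes. When $p^{\max}=\mathbf 1$, this replica satisfies
$$|\overline{\mathcal S}(q)|\le\mathbf 1^Tp+s(\mathcal G,F,\epsilon).\tag{5}$$
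The first term is unavoidable, since each sensor contributes at most one to the rate.

**Lemma 1.** *Suppose that $\|U-\widetilde U\|\le\epsilon/3$ and that a partition of $\mathcal V$ into sets $X$ satisfies $\sum_X(\operatorname{rank}\widetilde U_X)^2\le d_*$. Then $s(\mathcal G,F,\epsilon)\le3d_*+1$.*

**Proof.** The linear map $\widetilde H(z)=\widetilde U^T\operatorname{diag}(z)\widetilde U$ has rank at most $d_*$. Take a vertex $q$ of the polytope
$$0\le q\le p^{\max},\qquad \mathbf 1^T(q-p)=0,\qquad \widetilde H(C_v^k(q-p))=0\quad(k=-1,0,1),$$
which contains $p$. This vertex has at most $3d_*+1$ fractional entries. It is a replica because $\|H(z)-\widetilde H(z)\|\le(2\epsilon/3+\epsilon^2/9)\|z\|_\infty\le\epsilon\|z\|_\infty$. ∎

### B. Computing a Replica

The partition in Lemma 1 is needed only for the analysis.

> **Algorithm 1: Sparsification of a design $p$**
>
> S.1) Form the entrywise square $W$ of $UU^T$. Let $Z$ collect its eigenvectors with eigenvalues above $\epsilon^2/N$.
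>
> S.2) Return a vertex $q$ of the polytope defined by $0\le q\le p^{\max}$, $\mathbf 1^T(q-p)=0$, and $Z^TC_v^k(q-p)=0$ for $k=-1,0,1$.

Since $z^TWz=\|H(z)\|_{\rm Fro}^2$, the output is an $\epsilon$-replica. If the hypothesis of Lemma 1 holds at accuracy $\epsilon/\sqrt N$, then $\|H(z)-\widetilde H(z)\|_{\rm Fro}\le\epsilon\|z\|_2/\sqrt N$, so $Z$ has at most $d_*$ columns. Both upper bounds below are proved through Lemma 1. Algorithm 1 therefore attains them with $\epsilon$ replaced by $\epsilon/\sqrt N$.

## IV. Graphs of Bounded Treewidth

### A. Upper Bound

A graph has treewidth at most $t$ if it admits a tree of *bags*, each with at most $t+1$ nodes, such that every edge lies in a bag and the bags containing any node form a nonempty subtree. Radial networks have $t=1$.

**Theorem 1.** *Under Assumption 1, if $\mathcal G$ has treewidth at most $t$, then for every $\delta\in(0,1]$,*
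$$s(\mathcal G,F,\epsilon)\le C\min\Big\{F^2,\ K_\delta\,t\,\log\frac2\delta\,\log\frac1\epsilon\Big\}.$$

**Proof.** See Appendix A. ∎

### B. Lower Bound

A replica preserves three matrices, so one might expect that fewer sensors suffice to solve (2) approximately. In the worst case, and at high accuracy, they do not.

**Theorem 2.** *There is an absolute $c>0$ with the following property. Let $t\ge2$ and $F\ge16$ be integers, let $\delta,\epsilon\in(0,c]$, and put*
$$s_*=F\min\Big\{F,\ \epsilon^{-c},\ t\log\frac1\delta\log\frac1\epsilon\Big\}.$$
*There is a connected weighted graph of treewidth at most $t$, with $N=O(s_*)$ and $K_\delta=F$, such that:*

*(a) $s(\mathcal G,F,\epsilon)=\Omega(s_*)$.*

*(b) For $p^{\max}=\mathbf 1$ and suitable $C_v$ and $\gamma$, problem (2) has optimal value at most $F$, and every feasible design whose rate is within a factor $1+\epsilon$ of the optimum has $\Omega(s_*)$ sensors.*

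**Proof.** See Appendix B. ∎

Once $\epsilon\le(t\log(1/\delta))^{-C}$, the term $\epsilon^{-c}$ is inactive, and Theorems 1 and 2 agree up to a constant factor. Two choices of parameters are of particular interest.

- Take $t=2$ and $\epsilon$ sufficiently small. Then every solution of (2) has $\Omega(F^2)$ sensors, a constant fraction of all nodes. Thus the sparsity observed in [1] can fail even on series-parallel graphs.
- Take $t=F$, $\delta=c$, and $\epsilon=F^{-1/c}$. Then $\Omega(F^2)$ sensors are needed at inverse-polynomial accuracy, with a constant spectral gap and $N=O(F^2)$. The weight ratio can be taken polynomial in $N$ (Appendix B, Step 6).

## V. Planar Graphs

A planar graph can have treewidth of order $\sqrt N$, so Theorem 1 does not give a nearly linear bound. Such a bound holds nonetheless.

**Theorem 3.** *Under Assumption 1, let $\mathcal G$ be planar, let $\delta\in(0,1]$, and put*
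$$D=\frac1\delta\log\frac{N\lambda_F}{\epsilon\lambda_2}.$$
*Then*
$$s(\mathcal G,F,\epsilon)\le CK_\delta\exp\big(C\sqrt{\log N\,\log D}\big).$$

**Proof.** See Appendix C. ∎

The bound is $K_\delta N^{o(1)}$ whenever $D=N^{o(1)}$. Since $\lambda_F/\lambda_2\le2N^3a_{\max}/a_{\min}$, combining it with (4) and (5) gives the following.

**Corollary 1.** *Fix $\delta$, let $\mathcal G$ be planar, and let $p$ be a design with $p^{\max}=\mathbf 1$. Suppose that $a_{\max}/a_{\min}$, $\sigma_{\max}/\sigma_{\min}$, $1/\lambda_{\min}(H(p))$, and $1/\epsilon'$ are bounded by a fixed power of $N$. Then a design with the same rate and at most $\mathbf 1^Tp+K_\delta N^{o(1)}$ sensors preserves $1-\alpha$ and both MSDs within a factor $(1+\epsilon')/(1-\epsilon')$.*

The second example in Section IV-B shows that Theorem 3 fails without planarity.

The proof uses separators made of a few paths of a random spanning tree, however many nodes those paths contain. Two disjoint separators of this kind have few strongly correlated directions. A sequence of nested separators therefore lets only a few components of a low-pass signal through. Nested domains were used in this way by Bebendorf and Hackbusch [13] for uniformly elliptic equations. Here the spanning tree replaces their Euclidean Caccioppoli and Poincaré inequalities.

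## VI. Conclusions

We have bounded the number of sensors needed to implement the probabilistic designs of [1] for low-pass signals. For treewidth $t\ge2$ and high accuracy, the dependence on bandwidth, treewidth, spectral gap, and accuracy is determined up to a constant. For planar graphs, under the conditions of Corollary 1, the excess over the sampling rate is within a factor $N^{o(1)}$ of the number of frequencies in a slightly enlarged band.

These results are asymptotic, and the constants have not been optimized. We do not know whether the subpolynomial factor in Theorem 3 can be made polylogarithmic. Theorem 2(b) concerns RLS only, and the corresponding lower bound for the LMS design problems remains open.

## Appendix A: Proof of Theorem 1

Auxiliary notation is local to each appendix. The bound $O(F^2)$ follows from Lemma 1 with a single part.

Let $K=K_\delta$, and let $\kappa(X)$ count the eigenvalues of $L_{XX}$ below $(1+\delta)\lambda_F$. By Cauchy interlacing, $\kappa$ is monotone, is at most $K$, and increases by at most one when a node is added. It is additive over disjoint nonadjacent sets.

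*Step 1: Local approximation.* We use the displacement-rank argument of [12]. Put $a=\delta\lambda_F/2$ and $\Lambda'=\Lambda-(\lambda_F+a)I$, whose spectrum lies in $[-3a/\delta,-a]$. Let $z_1,\dots,z_d$ list each number $2^ka$, for integers $0\le k\le\log_2(3/\delta)$, exactly $\lceil\log_3(3/\epsilon)\rceil$ times. Then $d=O(\log(2/\delta)\log(1/\epsilon))$. Define
$$R=\prod_{j=1}^d(\Lambda'+z_jI)(\Lambda'-z_jI)^{-1}.$$
For $x<0$, the ratio $|x+z|/|x-z|$ is at most one, and it is at most $1/3$ if $z\le|x|\le2z$. Hence $\|R\|\le\epsilon/3$.

Given $X$, let $\Pi$ project onto the eigenvectors of $L_{XX}$ not counted by $\kappa(X)$. Set $A=\Pi(L_{XX}-(\lambda_F+a)I)\succeq0$ and $Y_0=\Pi U_X$. The matrix
$$AY_0-Y_0\Lambda'=-\Pi L_{X,\partial X}U_{\partial X}$$
has rank at most $|\partial X|$. Define
$$Y_j=(A-z_jI)(A+z_jI)^{-1}Y_{j-1}(\Lambda'+z_jI)(\Lambda'-z_jI)^{-1}.$$
The left and right factors commute with $A$ and $\Lambda'$, respectively. Thus every $AY_j-Y_j\Lambda'$ has rank at most $|\partial X|$. Moreover,
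$$Y_{j-1}-Y_j=-2z_j(A+z_jI)^{-1}(AY_{j-1}-Y_{j-1}\Lambda')(\Lambda'-z_jI)^{-1}.$$
We have $Y_d=T_XU_XR$ with $\|T_X\|\le1$. Summing over $j$ gives
$$\operatorname{rank}(U_X-T_XU_XR)\le\kappa(X)+d|\partial X|.\tag{6}$$
For any partition, set $\widetilde U_X=U_X-T_XU_XR$. Then $U-\widetilde U=\operatorname{diag}(T_X)UR$ has norm at most $\epsilon/3$.

*Step 2: The partition.* Let $m=(t+1)d$. If $m>K$, the bound $O(F^2)$ suffices, so assume $m\le K$. Take a rooted binary tree decomposition of width at most $t$ with an empty root bag.

Process the bags from the leaves upward. For a bag $b$, let $W_b$ consist of the nodes that occur only strictly below $b$ and never at or below a marked descendant of $b$. Mark $b$ if $\kappa(W_b)\ge m$ or if $b$ is the root.

The sets $W_b$ of marked bags are disjoint and nonadjacent, so at most $K/m+1$ bags are marked. Also, $W_b$ is contained in the union of $W_{b'}\cup b'$ over the unmarked children $b'$ of $b$. Hence $\kappa(W_b)\le2(m+t+1)$.

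As in [16], select the marked bags together with all their pairwise lowest common ancestors. This at most doubles their number. Deleting the selected bags leaves $O(K/m)$ subtrees, each adjacent to at most two selected bags. For each subtree, form a part $X$ from the nodes that occur only there. Then $|\partial X|\le2(t+1)$, and $X\subseteq W_b$ for the nearest marked ancestor $b$. By (6), $\operatorname{rank}\widetilde U_X=O(m)$.

The remaining nodes lie in selected bags and form $O(K/m)$ parts of size at most $t+1$. Lemma 1 applies with $d_*=O(Km)$. ∎

## Appendix B: Proof of Theorem 2

*Step 1: The basic graph.* Fix integers $t,n\ge2$ and $h\in(0,1]$, and put
$$\omega_a=\tfrac14e^{-ah},\quad w_a=1+\omega_a\quad(1\le a\le n),\qquad \Gamma=4ne^{10/h},\qquad \tau=\frac1{2n\Gamma}.$$
Take hubs $0,1,\dots,t$. To each hub attach $2n$ leaves, with weights $1-\omega_j(1\pm\tau)$ for $1\le j\le n$. For every pair of hubs $x<y$ and every $a>b$, join $x$ to $y$ by a new three-edge path with weights
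$$w_a,\qquad (w_b-w_a)/2,\qquad w_a.$$
This graph has treewidth at most $t$. With $M=\binom t2\binom n2$, it has $N_0\le21M$ nodes.

Suppose $\lambda$ is neither a leaf weight nor one of the $w_a$. Hub values $\xi$ then extend uniquely to a solution of $L\phi=\lambda\phi$ off the hubs. A leaf of weight $z$ at hub $x$ has value $z\xi_x/(z-\lambda)$. On the path $e=(x,y,a,b)$, the node $v_e$ next to $x$ has value
$$\phi(v_e)=\frac{w_a}2\Big(\frac{\xi_x+\xi_y}{w_a-\lambda}+\frac{\xi_x-\xi_y}{w_b-\lambda}\Big).\tag{7}$$

Let $S(\lambda)$ be the Schur complement of $L-\lambda I$ onto the hubs. By symmetry, it acts as one scalar on constant vectors and as another on sum-zero vectors. Both scalars strictly decrease between poles. Hence $(1,1+\omega_n)$ contains at most two distinct eigenvalues of $L$, and it has an eigenvalue-free open subinterval of length $\omega_n/3$.

Let the band consist of the $F_0$ eigenvalues below this subinterval. Interlacing and $\lambda_{F_0}\le5/4$ give
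$$2n(t+1)\le F_0\le(2n+1)(t+1)\le4tn,\qquad \lambda_{F_0+1}/\lambda_{F_0}\ge1+\omega_n/4.\tag{8}$$

*Step 2: Eigenvectors in the band.* Between the two leaf weights of index $j$, the sum-zero scalar runs from $+\infty$ to $-\infty$. It therefore vanishes at some $1-\nu_j$ with $|\nu_j/\omega_j-1|<\tau$. For $1\le x\le t$, let $\phi_{x,j}$ be the corresponding eigenvector with value $\nu_j$ at hub $x$, value $-\nu_j$ at hub $0$, and zero at the other hubs. We claim that
$$\|\phi_{x,j}\|_\infty\le12N_0/\tau.\tag{9}$$

Hub and path values have modulus at most $2$, by (7). For $k\ne j$, the ratio $\omega_k(1\pm\tau)/\nu_j$ lies outside $(e^{-h/2},e^{h/2})$, because $\tau\le h/6$. Leaves of index $k$ thus have modulus at most $4/h\le2/\tau$.

At each hub, one of the two leaf weights of index $j$ is at distance at least $\tau\omega_j$ from $1-\nu_j$. That leaf has modulus at most $2/\tau$. All weights at a hub lie in $[1/2,2]$, so the eigenvalue equation there bounds the remaining leaf by $2(2N_0+4N_0/\tau)$. This proves (9).

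*Step 3: Isolating one path.* Let $A_{aj}=\nu_j/(\omega_a+\nu_j)$ and $A^0_{aj}=\omega_j/(\omega_a+\omega_j)$. The inverse formula for Cauchy matrices gives
$$\big((A^0)^{-1}\big)_{ja}=\frac{4\omega_a}{\omega_a+\omega_j}\pi_a\pi_j,\qquad \pi_a=\prod_{k\ne a}\frac{\omega_a+\omega_k}{\omega_a-\omega_k}.$$
As in Newman's use of geometrically spaced nodes [18],
$$\log|\pi_a|\le2\sum_{l\ge1}\log\coth\frac{lh}2\le\frac2h\int_0^\infty\log\coth\frac u2\,du=\frac{\pi^2}{2h}.$$
Thus $\|(A^0)^{-1}\|\le\Gamma$. Since $\|A-A^0\|\le n\tau=1/(2\Gamma)$, we obtain $\|A^{-1}\|\le2\Gamma$.

The signals $f_{x,a}=\sum_j(A^{-1})_{ja}\phi_{x,j}$ are bandlimited. By (9), their norms are at most
$$\Xi=24\sqrt n\,\Gamma N_0^{3/2}/\tau\le(tn)^Ce^{20/h}.$$
Consider the $M$ paths that avoid hub $0$. On such a path $e'=(x',y',a',b')$, formula (7) gives, in Kronecker notation,
$$f_{x,a}(v_{e'})=\frac{w_{a'}}2\big[(\delta_{xx'}+\delta_{xy'})\delta_{aa'}+(\delta_{xx'}-\delta_{xy'})\delta_{ab'}\big].$$
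Therefore, if $e=(x,y,a,b)$ is also such a path,
$$f_{x,a}(v_{e'})f_{y,b}(v_{e'})=-\tfrac14w_a^2\,\delta_{ee'}.\tag{10}$$

*Step 4: A weighting with no sparse approximation.* Define $\Theta:\mathbb R^{N_0}\to\mathbb R^M$ by $\Theta_e(z)=\sum_iz_if_{x,a}(i)f_{y,b}(i)$. Then $\|\Theta(z)\|_\infty\le\Xi^2\|H(z)\|$.

Choose $r_i$ independently and uniformly in $[1,2]$ at the $M$ nodes $v_e$, and put $r_i=1$ elsewhere. By (10), the coordinates of $\Theta(r)$ are independent and uniform on intervals of length at least $1/4$.

Fix a set of at most $M/2$ nodes. The vectors supported there map onto a subspace of dimension $d\le M/2$. Apply Cramer's rule to a largest $d\times d$ minor of a basis. This gives $d$ coordinates of which all others are, on the subspace, linear combinations with coefficients in $[-1,1]$.

Condition on these $d$ coordinates of $\Theta(r)$. If $\Theta(r)$ is within $\rho$ of the subspace in the maximum norm, every other coordinate lies in a prescribed interval of length $2M\rho$. This has probability at most $(8M\rho)^{M/2}=2^{-22M}$ for $\rho=2^{-47}/M$. There are at most $2^{21M}$ supports. Hence some $r\in[1,2]^{N_0}$ satisfies
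$$\|H(z)-H(r)\|>\epsilon_0:=\rho/\Xi^2\quad\text{for all $z$ with at most $M/2$ nonzero entries.}\tag{11}$$

*Step 5: The RLS instance.* Suppose $F\ge F_0$. Take $k=\lfloor F/F_0\rfloor$ disjoint copies of the basic graph and its weighting. Add $F-kF_0$ isolated nodes with $r_i=1$. Choose $U$ block diagonal, with rows $u_i^T$. Let $\bar H=H(r)$, so that $I\preceq\bar H\preceq2I$, and set
$$\sigma_i^2=\|\bar H^{-1}u_i\|^2,\qquad p_i=r_i\sigma_i^2/400,\qquad T=\operatorname{Tr}\bar H^{-1}\le F.$$
The constant vector of each component is in the band, so $1/(4N_0)\le\sigma_i^2\le1$.

For every $q$ we have $\mathbf 1^Tq=\operatorname{Tr}(\bar H^{-2}J(q))$. In particular, $\mathbf 1^Tp=T/400$. The scale-invariant function $\Psi(q)=(\mathbf 1^Tq)\operatorname{Tr}J(q)^{-1}$ satisfies $\Psi(p)=T^2$.

Let $q\ge0$ have at most $s_0=Mk/4$ nonzero entries, with $J(q)$ invertible, and scale it so that $\mathbf 1^Tq=T$. With $Y=\bar H^{-1/2}J(q)\bar H^{-1/2}$,
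$$\operatorname{Tr}J(q)^{-1}-T=\operatorname{Tr}\big[\bar H^{-1}(Y+Y^{-1}-2I)\big]\ge\tfrac12\operatorname{Tr}(Y+Y^{-1}-2I).$$
At least $k/2$ copies contain at most $M/2$ sensors. By (11), each of the corresponding blocks of $Y$ has an eigenvalue $y$ with $|y-1|>\epsilon_0/2$, and so $y+y^{-1}-2\ge\epsilon_0^2/8$. Since $T\le2kF_0$,
$$\Psi(q)\ge(1+2\epsilon_1)\Psi(p),\qquad \epsilon_1:=\frac{\epsilon_0^2}{128F_0}\ge(tn)^{-C}e^{-80/h}.\tag{12}$$

*Step 6: Connecting the graph.* Join the components in a chain by edges of weight $\zeta$, keeping $C_v$ and $p$. The treewidth remains at most $t$, and $L$ changes by at most $4\zeta$ in norm. For small $\zeta$, the gap in Step 1 and the Davis–Kahan theorem show that the new $U$ can be chosen within $O(\zeta/\omega_n)$ of the old one, up to a rotation that does not affect $\Psi$.

Consider any $q$ with $\mathbf 1^Tq=T$ and $\Psi(q)\le2T^2$ in either graph. In that graph $\lambda_{\min}(J(q))\ge1/(2T)$. Passing to the other graph changes $J(q)$ by $O(TN_0\zeta/\omega_n)$, and hence changes $\Psi(q)$ by a factor $1+O(F^2N_0\zeta/\omega_n)$. Take $\zeta=\epsilon_1\omega_n/(CF^2N_0)$ with $C$ large. By (12), in the connected graph,
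$$\Psi(q)\le(1+\epsilon_1)\Psi(p)\ \Longrightarrow\ |\overline{\mathcal S}(q)|>s_0.\tag{13}$$
Moreover, $\lambda_{F+1}/\lambda_F\ge1+\omega_n/8$. The weight ratio is polynomial in $N$, $1/\epsilon_1$, and $1/\omega_n$.

*Step 7: Parameters.* Take $h=320/\log(1/\epsilon)$ and $n_{\max}=\lfloor h^{-1}\log(1/(32\delta))\rfloor$. For small $c$, we have $h\le1$, $n_{\max}\ge2$, and $n_{\max}$ of order $\log(1/\delta)\log(1/\epsilon)$. Run the construction with parameters $2\le t'\le t$ and $2\le n\le n_{\max}$ that maximize $t'n$ subject to
$$t'n\le\min\{F/4,\epsilon^{-c}\}.$$
Increasing either parameter by one multiplies the product by at most $3/2$. Thus $Ft'n$ is of order $s_*$. By (8), $F_0\le F$, $s_0=\Omega(s_*)$, and $N=O(s_*)$. Since $\omega_n\ge8\delta$, we have $K_\delta=F$. For small $c$ we also have $\epsilon_1\ge\sqrt\epsilon$ and $N_0\le\epsilon^{-1/4}$.

Part (b) follows from (13) with $\gamma=\mathrm{MSD}_{\rm RLS}(p)$.

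For part (a), note that $J(p)\succeq I/400$. An $\epsilon$-replica $q$ thus satisfies $J(q)\succeq(1-1600N_0\epsilon)J(p)$, so (13) applies to it. At most $\mathbf 1^Tp$ of its entries equal one, and
$$\mathbf 1^Tp\le 2kN_0/400\le s_0/2.$$
Hence more than $s_0/2$ entries are fractional. ∎

## Appendix C: Proof of Theorem 3

### A. Planar Tools and Parameters

A *nest of depth $g$* in a plane graph is a sequence of $g$ disjoint cycles, each inside the preceding one. Its *disc* is the closed disc bounded by the first cycle. We use three standard facts.

**(P1)** There is an absolute integer $c_0\ge1$ such that a plane graph of treewidth at least $c_0g\sqrt b$ contains $b$ nests of depth $g$ with disjoint discs.

This follows from the theorem that a planar graph of treewidth $w$ has a square grid minor, and hence a subdivided wall, of side $\Omega(w)$ [19]. Take $b+1$ separate subwalls with $g$ concentric cycles each. They bound disjoint discs on the sphere, and at most one contains the point at infinity.

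**(P2)** Suppose a graph contains two families of $g$ disjoint paths, and each path of one family meets each path of the other. Then its treewidth is at least $g-1$. Indeed, the unions of one path from each family form a bramble of order at least $g$ [20, Ch. 7].

**(P3)** In a graph of treewidth $w$ with nonnegative vertex weights, one can remove at most $w+1$ vertices and split the rest into two nonadjacent sets, each with at most $2/3$ of the total weight [20, Ch. 7].

The partition into single nodes proves the theorem if $N<4$ or $D>N$. We may therefore assume $N\ge4$ and $2\le D\le N$. Put $K=K_\delta$, $\chi=\lambda_F/\lambda_2$, and
$$\eta=\frac{\epsilon\delta}{12N^2},\qquad \ell=\Big\lceil\frac3\delta\log\frac2\eta\Big\rceil,\qquad k=\Big\lceil\log_2\frac{6\sqrt\chi}{\delta\eta}\Big\rceil,\qquad n=k\ell+2,$$
$$j_*=\Big\lceil\sqrt{\log N/\log D}\Big\rceil,\qquad Q=\lceil D\rceil^{j_*},\qquad g_j=((c_0+3)n)^j,\qquad g=g_{j_*},$$
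$$R=Qg,\qquad m_1=\lceil16R\log N\rceil+2R,\qquad m=\ell(km_1+1).$$
Then $Q^{j_*}\ge N$ and $n=O(D^3)$. With $\mathcal M=\exp\sqrt{\log N\log D}$, the numbers $\ell,g,R,m$ are all at most $\mathcal M^{O(1)}$.

**Lemma 2.** *In a plane graph with at most $N$ vertices, the disc of any nest of depth $g$ contains a nest $A_0,\dots,A_n$ with the following property. For each $i\ge1$, a set $Z_i$ of at most $R$ vertices, lying strictly between $A_{i-1}$ and $A_i$, separates these two cycles.*

**Proof.** We prove the conclusion, by induction on $j\le j_*$, for nests of depth $g_j$ whose discs contain at most $Q^j$ vertices. For $j=0$ there is no such nest.

For $j\ge1$, put $g'=c_0g_{j-1}+1$. Since $g_j\ge n(g'+1)+1$, we can choose cycles $A_0,\dots,A_n$ of the nest with a block of $g'$ cycles between each consecutive pair. Each block spans a closed annulus. If, in every annulus, fewer than $Qg'\le R$ vertices meet all paths across it, these cuts are the required sets $Z_i$.

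Otherwise, Menger's theorem gives $Qg'$ disjoint paths across one annulus, meeting its boundary only at their ends. Divide them in cyclic order into $Q$ groups of $g'$. The groups span disjoint closed sectors, one of which has at most $Q^{j-1}$ vertices.

Each of the $g'$ cycles of the block winds around the annulus. It therefore has a subpath that crosses this sector from side to side and meets every path of the group. By (P2), the subgraph in the sector has treewidth at least $c_0g_{j-1}$. By (P1), it contains a nest of depth $g_{j-1}$. The disc of this nest lies in the sector, so the induction hypothesis applies. ∎

### B. A Spanning Tree with Nearly Orthogonal Paths

Let $\mathcal H$ be the space of signals modulo constants, with inner product $f^TLf'$. A signal is *harmonic* on a set if $Lf$ vanishes there. For nonempty $S\subseteq\mathcal V$, let $P_Sf$ agree with $f$ on $S$ and be harmonic elsewhere. Then $P_S$ is an orthogonal projector on $\mathcal H$, of rank $|S|-1$.

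The identity behind the next lemma is a determinantal analogue of the loop-measure weights of loop-erased walks [15, Ch. 9].

**Lemma 3.** *There is a spanning tree $\mathcal T$ of $\mathcal G$ such that*
$$\mathrm{sv}_{m_1+1}(P_{S'}P_S)\le1/2$$
*whenever $S$ and $S'$ are disjoint nonempty node sets, each the union of at most $R$ paths of $\mathcal T$.*

**Proof.** Draw $\mathcal T$ with probability proportional to the product of its edge weights. To an edge $\{i,j\}$ associate the vector $\sqrt{a_{ij}}\,L^+(e_i-e_j)\in\mathcal H$. The transfer-current theorem [14] states that $\Pr(E\subseteq\mathcal T)$ is the Gram determinant of the vectors associated with the edge set $E$. Let $\mathcal H_E$ be their span. For disjoint forests $E,E'$, the block determinant formula gives
$$\Pr(E\cup E'\subseteq\mathcal T)=\Pr(E\subseteq\mathcal T)\Pr(E'\subseteq\mathcal T)\,\Delta(E,E').\tag{14}$$
Here $\Delta(E,E')=\prod_j(1-\rho_j^2)$, where the $\rho_j$ are the cosines of the principal angles between $\mathcal H_E$ and $\mathcal H_{E'}$.

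For a list $\pi$ of $R$ node pairs, let $E_\pi$ be the set of edges on the tree paths joining these pairs. If $E$ is a possible value of $E_\pi$, uniqueness of tree paths shows that $E_\pi=E$ exactly when $E\subseteq\mathcal T$. Thus $\Pr(E\subseteq\mathcal T)$ sums to one over these possible values. By (14), for any two lists,
$$\mathbb E\big[\Delta(E_\pi,E_{\pi'})^{-1};\ E_\pi\cap E_{\pi'}=\emptyset\big]\le1.$$

Sum over the $N^{4R}$ pairs of lists. Some tree then has $\Delta(E_\pi,E_{\pi'})\ge N^{-4R}$ for all disjoint pairs. For this tree, $\sum_j\rho_j^2\le4R\log N$, so at most $16R\log N$ of the cosines exceed $1/2$.

If $E$ is the edge set of the paths forming $S$, then $\mathcal H_E$ has codimension less than $R$ in the range of $P_S$. The same holds for $S'$. Passing to $P_{S'}P_S$ therefore changes the product of the two projectors by rank at most $2R$. ∎

Fix this tree. Call $X\subseteq\mathcal V$ *thin* if $\mathrm{sv}_{m+1}(U_X)\le\eta$. Single nodes and subsets of thin sets are thin. Put $\theta=(1+\delta/2)\lambda_F$, so that $\lambda_F/\theta\le1-\delta/3$.

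**Lemma 4.** *For $1\le i\le k\ell+1$, let $X_i$ and $S_i$ be disjoint nonempty sets, where $\partial X_i\subseteq S_i$ and $S_i$ is the union of at most $R$ paths of $\mathcal T$. Suppose that $X_{i+1}\cup S_{i+1}\subseteq X_i$ for $i\le k\ell$, and that $L_{X_1X_1}\succeq\theta I$. Then $X_{k\ell+1}$ is thin.*

**Proof.** Fix $i$ with $i+k\le k\ell+1$. Let $\widehat U$ agree with $U$ outside $X_i$ and have columns harmonic on $X_i$. Then
$$U_{X_i}=L_{X_iX_i}^{-1}U_{X_i}\Lambda+\widehat U_{X_i}.\tag{15}$$
Harmonic extension does not increase energy, so $\widehat U:\mathbb R^F\to\mathcal H$ has norm at most $\sqrt{\lambda_F}$.

Let $\Pi=P_{S_{i+k}}\cdots P_{S_i}$. If $f$ is harmonic on $X_i$, uniqueness in the Dirichlet problem gives $P_{S_i}f=f$ on $X_i$. Repeating this argument shows that $\Pi f=f$ on $X_{i+k}$. By idempotence, $\Pi$ is a product of $k$ operators $P_{S_{j+1}}P_{S_j}$. Lemma 3 and (3) give $\mathrm{sv}_{km_1+1}(\Pi)\le2^{-k}$.

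The zero-mean representative of a signal has Euclidean norm at most $\lambda_2^{-1/2}$ times its norm in $\mathcal H$. Restoring the constant adds at most one to the rank. Hence
$$\mathrm{sv}_{km_1+2}(\widehat U_{X_{i+k}})\le2^{-k}\sqrt\chi\le\delta\eta/6.$$
Restricting (15) to $X_{i+k}$ now yields, for every $j\ge1$,
$$\mathrm{sv}_{j+km_1+1}(U_{X_{i+k}})\le(1-\delta/3)\,\mathrm{sv}_j(U_{X_i})+\delta\eta/6.$$
Apply this $\ell$ times, starting from $\|U_{X_1}\|\le1$. We obtain $\mathrm{sv}_{m+1}(U_{X_{k\ell+1}})\le(1-\delta/3)^\ell+\eta/2\le\eta$. ∎

### C. A Minimal Partition into Thin Subtrees

Let $B$ project onto the first $K$ eigenvectors of $L$, and define the weight
$$\omega(X)=\frac4\delta\sum_{i\in X}B_{ii}.$$
A unit vector $v$ with $v^TLv<\theta$ satisfies $\|Bv\|^2>1-\frac{1+\delta/2}{1+\delta}\ge\delta/4$. Summing over orthonormal eigenvectors of $L_{XX}$, extended by zero, gives
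$$\#\{\text{eigenvalues of }L_{XX}\text{ below }\theta\}\le\omega(X).\tag{16}$$

Partition $\mathcal V$ into the fewest possible thin subtrees of $\mathcal T$, called *regions*. Add edges to $\mathcal G$ to obtain a plane triangulation $\mathcal G^+$. The added edges do not enter $L$. Contracting the regions in $\mathcal G^+$, and deleting loops and parallel edges, gives a connected plane graph $\mathcal R$. We identify a set of regions with the union of their nodes.

**Lemma 5.** *The regions in the disc of any nest of depth $g$ in $\mathcal R$ have total weight at least one.*

**Proof.** Suppose the weight is less than one. Take $A_i$ and $Z_i$ from Lemma 2. We first replace each $Z_i$ by a separator made of few tree paths.

Draw a curve in general position from a node of $A_i$ to a node of $A_{i-1}$. Consider the component of $\mathcal G^+-Z_i$ containing $A_i$, and add modulo two the boundaries of all faces that have a node in it. Since all faces are triangles, the sum is an even subgraph of $\mathcal G^+[Z_i]$. The curve starts inside the union of these faces and ends outside it, so it crosses this subgraph an odd number of times.

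Extend the region subtrees in $Z_i$ to a maximal spanning forest of $\mathcal G^+[Z_i]$. Its fundamental cycles generate all even subgraphs, so one of them also has an odd number of crossings. Let $S_i$ be its node set. This cycle separates the connected sets $A_{i-1}$ and $A_i$. A path of the forest meets each region in a single subpath or not at all. Hence $S_i$ is the union of at most $R$ paths of $\mathcal T$.

Let $X_i$ be the component of $\mathcal G^+-S_i$ containing $A_i$. It avoids $A_{i-1}$, so it lies in regions strictly inside that cycle. It contains all regions on or inside $A_i$, because these form a connected set that avoids $Z_i$. Therefore $X_{i+1}\cup S_{i+1}\subseteq X_i$ and $\omega(X_1)<1$. By (16) and Lemma 4, $X_{n-1}$ is thin.

But $X_{n-1}$ contains any region of $A_n$ together with all its neighbors in $\mathcal R$. One of these neighbors is joined to it by an edge of $\mathcal T$. Merging the two gives a thin subtree, which contradicts minimality. ∎

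### D. The Final Partition

For a set $\mathcal X$ of regions, let $\partial\mathcal X$ be its outside neighbors in $\mathcal R$, and put $\varphi(\mathcal X)=\omega(\mathcal X)+|\partial\mathcal X|$. This is the total weight of $\mathcal X\cup\partial\mathcal X$ when each boundary region is given weight one. We claim that
$$\operatorname{treewidth}\mathcal R[\mathcal X\cup\partial\mathcal X]<c_0g\sqrt{\varphi(\mathcal X)+1}.\tag{17}$$
Otherwise, (P1) gives more than $\varphi(\mathcal X)$ nests of depth $g$ with disjoint discs. One disc receives weight less than one, so it contains no region of $\partial\mathcal X$. The regions of $\mathcal R$ in this disc form a connected set that meets $\mathcal X$. They therefore all belong to $\mathcal X$, which contradicts Lemma 5.

We now divide recursively, in the manner of [17]. Start with all regions, for which $\varphi=\varphi_0=4K/\delta$. Put $h=\lceil\log_{4/3}\varphi_0\rceil$ and $\Phi=(36c_0gh)^2$.

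Whenever a set has $\varphi>\Phi$, apply (P3) to the weighted graph in (17). The separator has at most $3c_0g\sqrt\varphi\le\varphi/(12h)$ regions. Remove it from $\mathcal X$, and continue with the parts of $\mathcal X$ on its two sides. The boundary of each new set lies in the separator together with the old boundary on that side. Hence each new value of $\varphi$ is at most $3/4$ of the old one, and their sum is at most $1+1/(6h)$ times the old one.

There are at most $h$ levels of splitting, and the values on each level sum to at most $2\varphi_0$. At most $\varphi_0$ regions are removed, and there are at most $2h\varphi_0/\Phi\le\varphi_0$ splits. We obtain a partition of $\mathcal V$ into at most $2\varphi_0+1$ parts, each a thin region or a set with $\varphi\le\Phi$.

Let $X$ be a part of the second kind. If $X=\mathcal V$, then $F\le\Phi$ and Lemma 1 finishes the proof. Otherwise,
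$$U_X=L_{XX}^{-1}U_X\Lambda+PU_{\partial X},\qquad P=-L_{XX}^{-1}L_{X,\partial X}.$$
By the maximum principle, $P$ is row stochastic, so $\|P\|\le\sqrt N$. The set $\partial X$ is covered by at most $\min\{\Phi,N\}$ thin regions, so $\mathrm{sv}_{\Phi m+1}(U_{\partial X})\le\sqrt N\eta$. By (16), $\mathrm{sv}_{\Phi+1}(L_{XX}^{-1})\le1/\theta$. Thus (3) gives
$$\mathrm{sv}_{j+\Phi+\Phi m}(U_X)\le(1-\delta/3)\,\mathrm{sv}_j(U_X)+N\eta .$$
After $\ell$ iterations, $\mathrm{sv}_{2\ell\Phi m+1}(U_X)\le4N\eta/\delta$. The same bound holds for thin regions.

On every part, truncate the singular value decomposition of $U_X$ at rank $2\ell\Phi m$. There are at most $N$ nonempty parts, so the resulting matrix satisfies
$$\|U-\widetilde U\|\le4N^{3/2}\eta/\delta\le\epsilon/3.$$
Lemma 1 applies with $d_*=(2\varphi_0+1)(2\ell\Phi m)^2\le K\mathcal M^{O(1)}$, which proves the theorem. ∎
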